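\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{exa}[thm]{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LA}{\ensuremath{\mathcal{LA}(\mathbb{Z})}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\dig}{\operatorname{dig}}

\title{Polynomially Many Ceilings Suffice for Interpolating\\ Conjunctions in Linear Integer Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Griggio, Le and Sebastiani showed that a cutting-plane refutation in linear integer arithmetic (\LA) yields a Craig interpolant with one ceiling per cut. The ceilings are nested, and their number can be exponential in a power of the input size.

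We show that, for conjunctions of linear equations and inequalities, the arithmetic part of an interpolant need not depend on a proof. In polynomial time one can compute two linear inequalities and polynomially many further atoms, each with one variable and one ceiling, such that a Boolean combination of them is an interpolant. Any circuit that separates the two conjunctions on numbers of a certain polynomial length supplies this combination, with an additive polynomial overhead in DAG size. Such interpolants are therefore within a polynomial of the smallest interpolants with nested ceilings. They can be built in polynomial time from cutting-plane proofs and from bit-level resolution proofs. They can also be built without a proof, in fixed-parameter time, if one side has few local variables. For formulas with arbitrary Boolean structure we prove a weaker result: some interpolant is a decision tree of polynomial depth.
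\end{abstract}

\section{Introduction}

A \emph{Craig interpolant} for an inconsistent conjunction $A\wedge B$ is a consequence of $A$ that contradicts $B$ and mentions only the variables they share. Model checkers use interpolants to refine abstractions. In predicate abstraction, the atoms of the interpolants become the new predicates \cite{HJMM04}. Over the rationals, two inconsistent conjunctions of linear inequalities always have an interpolant with one atom, which linear programming finds in polynomial time \cite{McM05}.

Over the integers the signature must be extended before quantifier-free interpolants exist, and two general approaches are known. One is quantifier elimination, which takes singly exponential time \cite{HKMMZ24}. The other is to annotate a proof of unsatisfiability \cite{BKRW10,KLR10,GLS12,CHN13}. Building on Pudl\'ak \cite{Pud97}, Griggio, Le and Sebastiani \cite{GLS12} added the ceiling function to the signature and obtained, from any cutting-plane proof, an interpolant of size linear in the proof.

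Neither approach bounds the arithmetic in the interpolant by a polynomial in the input. Quantifier elimination can require exponentially many atoms. The method of \cite{GLS12} can require superpolynomially many ceilings, whichever proof it is given, even when a small interpolant exists (\S\ref{sec:compare}).

In this article we give such a bound for conjunctions of equations and inequalities, which is the setting of the interpolation rules of \cite{GLS12}. After the background (\S\ref{sec:background}) and a reduction from unbounded to bounded problems (\S\ref{sec:reduction}), we prove a theorem with two parts (\S\ref{sec:main}).

First, there is always an interpolant of the form
\[
 (h(y)>K)\ \vee\ \bigl((h(y)\ge 0)\wedge G(y \bmod M)\bigr),
\]
where $y$ are the common variables. The affine form $h$ and the integers $K$ and $M$ are computed in polynomial time from $A$ and $B$ alone. For an input of size $L$ with $n$ common variables, the residues $y\bmod M$ are read by $O(nL)$ atoms, each containing one variable and one ceiling. To our knowledge, no polynomial bound on the number of atoms and ceilings was known.

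Second, the Boolean function $G$ can be obtained from \emph{any} circuit that separates $A$ from $B$ on integers of a certain polynomial length. This has the following consequences.
\begin{itemize}
\item A cutting-plane proof gives an interpolant whose size is still linear in the number of lines, but whose ceilings are not nested and are polynomially many in the input.
\item The normal form is optimal up to a polynomial on every instance. Nested ceilings and if-then-else terms never give a superpolynomial saving.
\item A resolution refutation of a bounded, bit-level encoding gives an interpolant that is valid on all integers.
\item If either side has $k$ local variables, an interpolant can be computed in time $2^{O(k\log k)}\poly(L)$. The other side may be an arbitrary conjunction, and no refutation is needed.
\end{itemize}
The first part extends to sequences of interpolants. For formulas with arbitrary Boolean structure we show that polynomially many \emph{adaptively chosen} atoms suffice (\S\ref{sec:general}).

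We do not bound the size of $G$ by a polynomial in general. Such a bound is equivalent to the corresponding open statement for propositional logic (Corollary~\ref{cor:prop}). Related work is discussed in \S\ref{sec:related}, and \S\ref{sec:concl} concludes.

\section{Background: \LA-interpolation}\label{sec:background}

We use the following conventions.
\begin{itemize}
\item All variables range over $\Z$. The vectors $x$, $z$ and $y$ collect the $A$-local, the $B$-local and the $n$ common variables, and $v=(x,y,z)$ has $N\ge1$ entries.
\item Formulas are DAGs, so Boolean circuits count as formulas. The \emph{size} of a formula is its number of nodes plus the binary length of its constants.
\item $\|\cdot\|$ denotes the maximum norm of a vector and the maximum absolute row sum of a matrix. Empty vectors and matrices have norm $0$. A set used as a subscript selects rows.
\end{itemize}

\subsection{Generalities}

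Except in \S\ref{sec:general}, $A$ and $B$ are conjunctions of linear equations and non-strict inequalities with integer coefficients, and $A\wedge B$ is inconsistent. We call $(A,B)$ a \emph{conjunctive pair}. Writing each equation as two inequalities turns $A\wedge B$ into a system $Cv\le c$ with $m$ rows. Its \emph{slack vector} is $s(v)=c-Cv$. We let $L$ be the binary length of the matrix $(C\mid c)$ and $\Delta\ge 1$ the largest absolute value of its subdeterminants. Then $\log\Delta=O(L)$. Linear programs, Hermite normal forms and linear Diophantine systems can all be handled in polynomial time \cite{Sch86}.

Let $Y_A$ be the set of those $y\in\Z^n$ that extend to a solution $(x,y)$ of $A$. Let $Y_A^R$ be the set of those that extend to a solution with $\|(x,y)\|\le R$. Define $Y_B$ and $Y_B^R$ likewise. An \emph{interpolant} for $(A,B)$ is a quantifier-free formula in the variables $y$ that is true on $Y_A$ and false on $Y_B$.

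\begin{defi}[Separator]
An \emph{$R$-separator} for $(A,B)$ is a Boolean circuit that reads a vector $y$ with $\|y\|\le R$ in binary, accepts $Y_A^R$ and rejects $Y_B^R$.
\end{defi}

A procedure for conjunctive pairs extends to SMT formulas in the usual way: it is applied to each theory lemma of a resolution refutation that has no $AB$-mixed atoms \cite{McM05,GLS12}. Our bounds then hold per lemma.

\subsection{Interpolation from cutting-plane proofs}\label{sec:cp}

A \emph{cutting-plane refutation} starts from the input inequalities and derives $(a\le0)$ for a constant $a>0$. It uses two rules.
\begin{description}
\item[Comb] From $(t_1\le0)$ and $(t_2\le 0)$ derive $(a_1t_1+a_2t_2\le0)$, for positive integers $a_1,a_2$.
\item[Division] From $(g+a\le 0)$ derive $(g/d+\lceil a/d\rceil\le0)$, if $d>0$ divides all coefficients of the linear form $g$.
\end{description}
Let $t^x$ be the part of $t$ in the variables $x$. The rules of \cite[\S4]{GLS12} annotate each line $(t\le0)$ with an inequality $(t^x+p_t(y)\le0)$. Here $p_t=t-t^x$ for a hypothesis from $A$, and $p_t=0$ for a hypothesis from $B$. Comb produces $a_1p_{t_1}+a_2p_{t_2}$, and Division turns $p_t$ into $\lceil p_t/d\rceil$. The main theorem of \cite{GLS12} says that the annotation of the last line is an interpolant.

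\section{From unbounded to bounded problems}\label{sec:reduction}

We want to replace an arbitrary assignment $y$ by a short one that preserves both the solvability of $A$ and that of $B$, while looking at $y$ through few atoms. We first bound the slacks of the rows that matter. We then recover these slacks from residues, up to a change of the local variables.

\subsection{Bounding the slacks}

The first lemma is the classical complementarity form of Farkas' lemma, with a bound. The same partition of the rows underlies Bromberger's reduction for satisfiability \cite{Bro18}.

\begin{lem}\label{lem:farkas}
In polynomial time one can compute $\lambda\in\N^m$ and $r\in\Z^N$ such that, with $J=\{i:\lambda_i>0\}$,
\[
\lambda^TC=0,\qquad \lambda^Tc\le m\Delta,\qquad (Cr)_i=0\ \ (i\in J),\qquad (Cr)_i\le-1\ \ (i\notin J).
\]
\end{lem}
\begin{proof}
By Farkas' lemma, for each row $i$ one of the systems
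\[
\{\lambda\ge0,\ \lambda^TC=0,\ \lambda_i=1\},\qquad \{Cr\le0,\ (Cr)_i\le-1\}
\]
has a rational solution. In the second case, scale a solution to an integer vector.

In the first case, take a basic solution and scale it to a primitive integer vector $\lambda^{(i)}$. The $k$ rows other than $i$ in its support are linearly independent. By Cramer's rule, a nonzero integer multiple of $\lambda^{(i)}$ consists, on its support, of the signed maximal minors of a $(k+1)\times k$ submatrix of $C$. The product of this multiple with $c$ is a subdeterminant of $(C\mid c)$, up to sign. Hence $|c^T\lambda^{(i)}|\le\Delta$.

Let $\lambda$ and $r$ be the sums of the vectors found in the respective cases. Then $Cr\le0$, and every row has $\lambda_i>0$ or $(Cr)_i\le-1$. Finally, $\lambda^TCr=0$ forces $(Cr)_i=0$ on $J$.
\end{proof}

Split $J$ into the rows $J_A$ from $A$ and the rows $J_B$ from $B$, and put
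\[
K=\max(1,\lambda^Tc),\qquad h=\sum_{i\in J_A}\lambda_is_i(v)=\lambda^Tc-\sum_{i\in J_B}\lambda_is_i(v).
\]
The first expression for $h$ does not involve $z$ and the second does not involve $x$, so $h$ is an affine form in $y$. Since $\lambda_i\ge1$ on $J$,
\begin{align}
A&\models (h\ge0)\wedge\textstyle\bigwedge_{i\in J_A}(0\le s_i\le h),\label{eq:A}\\
B&\models (h\le K)\wedge\textstyle\bigwedge_{i\in J_B}(0\le s_i\le K-h).\label{eq:B}
\end{align}
It remains to separate $A$ from $B$ on the slab $0\le h\le K$. The slacks in \eqref{eq:A} and \eqref{eq:B} are bounded there, although the variables need not be.

\subsection{Recovering slacks from residues}

\begin{lem}\label{lem:red}
Let $U\in\Z^{p\times q}$ be a submatrix of $C$. In polynomial time one can compute positive integers $\delta\le\Delta$ and $\gamma\le3N\Delta$ with the following property. For every positive multiple $M$ of $\delta$ there is a map $\red_{U,M}:\Z^p\to\Z^p$, computable in polynomial time from $U$, $M$ and its argument, such that:
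\begin{enumerate}
\item[(1)] $\red_{U,M}(u)\in u+U\Z^q+(M/\delta)\Z^p$ for all $u\in\Z^p$.
\end{enumerate}
Moreover, if $u_0\in\Z^p$ and $\beta\ge1$ satisfy $\|u_0\|\le\beta$ and $2\gamma\beta<M$, then:
\begin{enumerate}
\item[(2)] for all $u\in u_0+U\Z^q+M\Z^p$, we have $\red_{U,M}(u)\in u_0+U\Z^q$ and $\|\red_{U,M}(u)\|\le\gamma\beta$;
\item[(3)] if $u_0\in U\Z^q+M\Z^p$, then $u_0\in U\Z^q$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\rho\le N$ be the rank of $U$. Choose a matrix $V$ made of $\rho$ columns of $U$, and a set $P$ of $\rho$ rows, such that $V_P$ is nonsingular. Put
\[
\delta=|\det V_P|,\qquad F=\delta\,VV_P^{-1},\qquad Eu=\delta u-Fu_P,\qquad \gamma=\delta+2\|F\|.
\]
(If $\rho=0$, then $\delta=\gamma=1$ and $E$ is the identity.) By Cramer's rule, each entry of $F$ is zero or a subdeterminant of $U$ up to sign. So $E$ is integral and $\gamma\le(2N+1)\Delta\le 3N\Delta$. We use three facts.
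\begin{enumerate}
\item[(a)] $EU=0$, because $EV=0$ and $V$ spans the column space of $U$.
\item[(b)] $(Ew)_P=0$ for all $w$, and $Ew=\delta w$ if $w_P=0$.
\item[(c)] $\delta\Z^P\subseteq U_P\Z^q$, because $\delta V_P^{-1}$ is integral.
\end{enumerate}
Given $u$, let $e$ be $Eu$ reduced modulo $M$ into $(-M/2,M/2]$, and let $f$ be $u_P$ reduced modulo $\delta$ into $[0,\delta)$. Define
\[
u'=\red_{U,M}(u)=(e+Ff)/\delta .
\]
Since $e_P=0$, we have $u'_P=f$, and therefore $Eu'=e$.
\begin{enumerate}
\item[(1)] By (c) there is $\xi\in\Z^q$ with $(U\xi)_P=f-u_P$. The vector $w=u'-u-U\xi$ has $w_P=0$, so $\delta w=Ew=e-Eu\in M\Z^p$. This proves (1). It also shows that $u'$ is integral.
\item[(2)] By (a), $Eu\equiv Eu_0\pmod M$. Also $\|Eu_0\|\le(\delta+\|F\|)\beta<M/2$, so $e=Eu_0$. Hence
\[
\|u'\|\le(\delta+\|F\|)\beta+\|F\|\le\gamma\beta.
\]
Since $\delta$ divides $M$, the vector $f-(u_0)_P$ lies in $U_P\Z^q+\delta\Z^P$. By (c) it equals $(U\xi)_P$ for some $\xi\in\Z^q$. Now $w=u'-u_0-U\xi$ has $w_P=0$ and $\delta w=Ew=e-Eu_0=0$. Thus $u'=u_0+U\xi$.
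\item[(3)] Apply (2) with $u=0$, noting that $\red_{U,M}(0)=0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Moving an assignment into a box}

Let $U_A$ be the submatrix of $C$ with the rows $J_A$ and the columns of $x$. Let $U_B$ be the one with the rows $J_B$ and the columns of $z$. Lemma~\ref{lem:red}, applied to $U_A$, $U_B$ and $C_J$, gives pairs $(\delta_A,\gamma_A)$, $(\delta_B,\gamma_B)$ and $(\delta_J,\gamma_J)$. Put
\[
\gamma=\max(\gamma_A,\gamma_B,\gamma_J),\qquad R_1=\gamma K+\|c\|,\qquad M_1=3\delta_J\gamma R_1,\qquad M=\delta_A\delta_BM_1.
\]
From $K\le m\Delta$ and $\|c\|\le\Delta$ we get $R_1\le4mN\Delta^2$, and so
\begin{equation}\label{eq:M}
M\le36\,mN^2\Delta^6 .
\end{equation}
Fix a polynomial-time algorithm for linear Diophantine systems. Its running time gives a bound $R_2=2^{\poly(L)}$ on the norm of the solution it returns for any solvable system with matrix $U_A$, $U_B$ or $C_J$ and right-hand side of norm at most $2R_1$. Finally, put
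\[
\tau=\|c\|+2\|C\|R_2,\qquad R=2R_2+\tau\|r\|.
\]

\begin{algo}\label{alg}
The input is a vector of residues $\bar y\in\{0,\dots,M-1\}^n$. Let $\bar v=(0,\bar y,0)$.
\begin{enumerate}
\item[(1)] Compute $u_A=\red_{U_A,M}(s_{J_A}(\bar v))$ and $u_B=\red_{U_B,M}(s_{J_B}(\bar v))$.
\item[(2)] If $\|u_A\|>\gamma K$, return $\bot$. Otherwise, if $\|u_B\|>\gamma K$, return $\top$.
\item[(3)] Find $v'\in\Z^N$ with $s_J(v')=(u_A,u_B)$ and $\|v'\|\le R_2$.
\item[(4)] Return the $y$-part $y^*$ of $v'+\tau r$.
\end{enumerate}
\end{algo}

\begin{thm}\label{thm:box}
Algorithm~\ref{alg} is well defined and runs in time $\poly(L)$. Let $y\in\Z^n$ satisfy $0\le h(y)\le K$, and let $\bar y=y\bmod M$.
\begin{enumerate}
\item[(1)] If $y\in Y_A$, the output is $\top$ or a point of $Y_A^R$.
\item[(2)] If $y\in Y_B$, the output is $\bot$ or a point of $Y_B^R$.
\end{enumerate}
\end{thm}
\begin{proof}
We first show that Step 3 succeeds whenever it is reached. Both $M/\delta_A$ and $M/\delta_B$ are multiples of $M_1$. Moreover $(U_A\xi,U_B\zeta)=C_J(\xi,0,\zeta)$, because $x$ does not occur in $B$ and $z$ does not occur in $A$. So Lemma~\ref{lem:red}(1) gives
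\[
c_J-(u_A,u_B)\in C_J\Z^N+M_1\Z^J .
\]
After Step 2 this vector has norm at most $R_1$. Since $\delta_J$ divides $M_1$ and $2\gamma_JR_1<M_1$, Lemma~\ref{lem:red}(3) shows that it lies in $C_J\Z^N$. The Diophantine algorithm therefore finds $v'$. All steps take polynomial time.
\begin{enumerate}
\item[(1)] Let $(x,y)$ satisfy $A$, and put $u_0=s_{J_A}(x,y,0)$. By \eqref{eq:A}, the entries of $u_0$ lie in $[0,K]$. The vector $s_{J_A}(\bar v)$ is congruent to $u_0+U_Ax$ modulo $M$. By Lemma~\ref{lem:red}(2) with $\beta=K$, we have $\|u_A\|\le\gamma K$, so the output is not $\bot$. We also have $u_A-u_0=U_A\xi$ for an integer vector $\xi$. Since $\|u_A-u_0\|\le2R_1$, we may take $\|\xi\|\le R_2$.

Suppose the output is a point $y^*$, and consider
\[
v^*=v'+(\xi,0,0)+\tau r .
\]
Its $y$-part is $y^*$, and $\|v^*\|\le R$. Since $C_Jr=0$, its slacks on $J_A$ are $u_A-U_A\xi=u_0\ge0$. On a row outside $J$ its slack is at least $\tau-\|c\|-2\|C\|R_2=0$. Thus $v^*$ satisfies every row of $A$, and $y^*\in Y_A^R$.
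\item[(2)] The same argument, with \eqref{eq:B}, $U_B$ and $z$, shows that the output is not $\top$ and that any returned point lies in $Y_B^R$.\qedhere
\end{enumerate}
\end{proof}

\section{A proof-independent interpolation technique}\label{sec:main}

Reading a residue modulo $M$ with the modular equalities $y_j=_Me$ takes $M$ atoms. With ceilings, logarithmically many are enough.

\begin{defi}[Flat formula]
For $M\ge2$ and $1\le i\le\kappa=\lceil\log_2M\rceil$, the \emph{digit atom} $\dig_{M,i}(y_j)$ is
\[
2^iy_j+M-2M\left\lceil \frac{2^{i-1}y_j}{M}\right\rceil\le0 .
\]
A formula is \emph{$(h,K,M)$-flat} if it has the form $(h>K)\vee((h\ge0)\wedge G)$, where $G$ is a Boolean circuit over the atoms $\dig_{M,i}(y_j)$.
\end{defi}

Let $e=(-y_j)\bmod M$. The digit atom says that the fractional part of $-2^{i-1}y_j/M$ is at least $1/2$. Equivalently, the $i$-th binary digit of $e/M$ is $1$. The $\kappa$ atoms thus spell out the number $d=\lfloor2^\kappa e/M\rfloor$. Since $M\le2^\kappa$, we have $e=\lceil dM/2^\kappa\rceil$. So a circuit of size $\poly(\kappa)$ computes $y_j\bmod M$ from the digit atoms.

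\begin{thm}[Main theorem]\label{thm:main}
Given a conjunctive pair $(A,B)$, one can compute in time $\poly(L)$ an affine form $h(y)$ and positive integers $K$, $R$ and $M\le36\,mN^2\Delta^6$ such that:
\begin{enumerate}
\item[(a)] $(A,B)$ has an $(h,K,M)$-flat interpolant. Its atoms are two linear inequalities and at most $n\lceil\log_2M\rceil=O(nL)$ digit atoms.
\item[(b)] Every $R$-separator $S$ can be turned, in polynomial time, into an $(h,K,M)$-flat interpolant of size $O(|S|)+\poly(L)$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $h$, $K$, $M$ and $R$ from \S\ref{sec:reduction}; the bound on $M$ is \eqref{eq:M}. The sets $Y_A^R$ and $Y_B^R$ are finite and disjoint, so an $R$-separator exists and (a) follows from (b).

Let $G$ be the following circuit. It computes $y\bmod M$ from the digit atoms and simulates Algorithm~\ref{alg}, with $(A,B)$ built in. If the algorithm returns a truth value, $G$ outputs it. If it returns a point $y^*$, then $G$ outputs $S(y^*)$. By the standard simulation of algorithms by circuits, $G$ consists of one copy of $S$ and $\poly(L)$ further gates, and can be built in polynomial time. Let $I=(h>K)\vee((h\ge0)\wedge G)$.
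\begin{enumerate}
\item[(1)] $A\models I$. Let $y\in Y_A$. Then $h(y)\ge0$ by \eqref{eq:A}. Either $h(y)>K$, or $G$ is true by Theorem~\ref{thm:box}(1).
\item[(2)] $I\wedge B\models\bot$. Let $y\in Y_B$. Then $h(y)\le K$ by \eqref{eq:B}. Either $h(y)<0$, or $G$ is false by Theorem~\ref{thm:box}(2).
\item[(3)] By construction, $I$ mentions only common variables.\qedhere
\end{enumerate}
\end{proof}

\begin{exa}
For a constant $a\ge3$, let
\[
A=(y_1\le ax)\wedge(ax\le y_2),\qquad B=(az+1\le y_1)\wedge(y_2\le az+a-1).
\]
The vectors $\lambda=(1,1,1,1)$ and $r=0$ satisfy Lemma~\ref{lem:farkas}, and give $h=y_2-y_1$ and $K=a-2$. On the slab $0\le h\le K$, the formula $A$ is solvable exactly when
\[
(-y_1)\bmod a\ \le\ (y_2-y_1)\bmod a .
\]
So the modulus $a$ is already enough here, and $G$ is a small circuit over $2\lceil\log_2a\rceil$ digit atoms.
\end{exa}

In the corollaries below, ``flat'' refers to the $h$, $K$ and $M$ of Theorem~\ref{thm:main}.

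\subsection{From proofs to flat interpolants}

We begin with the hypothesis of \cite{GLS12}. Its annotations are now evaluated by the Boolean part of the interpolant, on bounded numbers.

\begin{cor}\label{cor:cp}
Let a conjunctive pair have a cutting-plane refutation with $\ell$ lines, in which all numbers have at most $b$ bits. From it one can compute, in polynomial time, a flat interpolant of size $\ell\cdot\poly(L,b)$. This interpolant has $O(nL)$ ceilings, none of them nested.
\end{cor}
\begin{proof}
Let $W=2^b(NR+1)$. For every line $(t\le0)$ and every $v$ with $\|v\|\le R$, both $t^x$ and $t-t^x$ take values in $[-W,W]$. On input $y$, compute the integers $p_t$ of \S\ref{sec:cp} line by line, replacing each result by the nearest point of $[-W,W]$. We claim that
\[
p_t\le-t^x(x)\qquad\text{and}\qquad (t-t^x)(y,z)\le p_t,
\]
the first for all solutions $(x,y)$ of $A$ of norm at most $R$, and the second for all such solutions $(y,z)$ of $B$. This holds for hypotheses and is preserved by Comb. For Division, apply the monotone map $\lceil\cdot/d\rceil$ to both inequalities. The replacement preserves the claim because it is monotone and fixes $[-W,W]$.

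At the last line $(a\le0)$ we get $p_t\le0$ on $Y_A^R$ and $p_t\ge a>0$ on $Y_B^R$. Testing $p_t\le0$ thus gives an $R$-separator with $\poly(L,b)$ gates per line, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

The next corollary shows that fixing the atoms in advance loses at most a polynomial on any instance.

\begin{cor}\label{cor:opt}
Let a conjunctive pair have an interpolant of size $\sigma$ that may use nested ceilings, modular equalities and if-then-else terms, with multiplication and division by constants only. Then it has a flat interpolant of size $\poly(\sigma,L)$. It also has an interpolant of size $\poly(\sigma,L,\Delta)$ whose atoms are two linear inequalities and modular equalities of the form $y_j=_Me$.
\end{cor}
\begin{proof}
Each term node adds, multiplies by a rational constant, rounds or selects. On inputs of norm at most $R$, all intermediate values therefore have numerators and denominators of $\poly(\sigma,L)$ bits. Evaluating the given interpolant is then an $R$-separator of size $\poly(\sigma,L)$. For the second statement, replace each digit atom by a disjunction of at most $M$ modular equalities and use \eqref{eq:M}.
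\end{proof}

Let $A^R$ and $B^R$ be the usual polynomial-size CNF encodings of $A$ and $B$ with all variables restricted to $[-R,R]$. Their auxiliary variables are kept disjoint, so that they share only the bits of $y$.

\begin{cor}\label{cor:prop}\hfill
\begin{enumerate}
\item[(1)] For a conjunctive pair, a resolution refutation of $A^R\wedge B^R$ with $\ell$ lines can be turned in polynomial time into a flat interpolant for $(A,B)$ of size $O(\ell)+\poly(L)$.
\item[(2)] All conjunctive pairs have polynomial-size interpolants with ceilings if and only if all inconsistent pairs of propositional CNFs have polynomial-size circuits as interpolants.
\end{enumerate}
\end{cor}
\begin{proof}
A propositional interpolant for $(A^R,B^R)$ is an $R$-separator. A resolution refutation with $\ell$ lines yields one with $O(\ell)$ gates in polynomial time \cite{Pud97}. With Theorem~\ref{thm:main}(b), this proves (1) and the ``if'' part of (2). For the converse, write the clauses as inequalities over variables bounded by $0$ and $1$, and evaluate an interpolant on $0/1$ inputs as in Corollary~\ref{cor:opt}.
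\end{proof}

In (1), resolution can be replaced by any propositional proof system with polynomial-time interpolation. The size is then polynomial in $L$ and the size of the proof.

\subsection{From solvers to flat interpolants}

A separator need not come from a refutation. It is enough to be able to solve one of the two sides.

\begin{cor}\label{cor:fpt}
A flat interpolant for a conjunctive pair $(A,B)$ can be computed from $(A,B)$ alone:
\begin{enumerate}
\item[(1)] in time $2^{O(k\log k)}\poly(L)$, if $A$ has at most $k$ local variables;
\item[(2)] in the same time, if $A$ consists of any number of equations and at most $k$ inequalities;
\item[(3)] in time $\poly(L)$, if the coefficients of the local variables in $A$ form a totally unimodular matrix.
\end{enumerate}
The same holds with $B$ in place of $A$.
\end{cor}
\begin{proof}
Suppose membership in $Y_A$ can be decided in time $T$ for $\|y\|\le R$. Then an $R$-separator can be built in time $\poly(T,L)$. For $B$, use the complement of $Y_B$. For fixed $y$, membership in $Y_A$ is an integer program in $x$.
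\begin{enumerate}
\item[(1)] Feasibility of an integer program in $k$ variables is decidable in time $2^{O(k\log k)}$ times a polynomial \cite{Kan87}.
\item[(2)] Parametrize the integer solutions of the equations. The remaining system has rank at most $k$, so a unimodular change of variables leaves at most $k$ variables.
\item[(3)] The right-hand side is integral, so integer and rational feasibility coincide \cite[Ch.~19]{Sch86}.\qedhere
\end{enumerate}
\end{proof}

With the deterministic singly exponential algorithm announced in \cite{IP26}, the same proof gives $2^{O(k)}\poly(L)$ in (1) and (2).

\subsection{Generating predicates for sequences of interpolants}

Abstraction refinement needs interpolants for all prefixes of a path formula, each implying the next \cite{HJMM04}. One modulus serves for all of them.

\begin{thm}\label{thm:seq}
Let $\varphi_1,\dots,\varphi_k$ be conjunctions of linear equations and inequalities whose conjunction is inconsistent. In polynomial time one can compute integers $K,M_0$ and affine forms $h_0,\dots,h_k$ for which there exist $(h_i,K,M_0)$-flat formulas $I_i$ such that:
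\begin{enumerate}
\item[(1)] $I_0\equiv\top$, $I_k\equiv\bot$, and $I_i\wedge\varphi_{i+1}\models I_{i+1}$ for $0\le i<k$;
\item[(2)] $I_i$ mentions only variables common to $\varphi_1\wedge\dots\wedge\varphi_i$ and $\varphi_{i+1}\wedge\dots\wedge\varphi_k$.
\end{enumerate}
\end{thm}
\begin{proof}
Write the whole conjunction as $Cv\le c$. The data $\lambda$, $r$, $J$, $K$, $\delta_J$ and $\gamma_J$ of \S\ref{sec:reduction} do not depend on a partition. Put $M_0=3\delta_J\gamma_J(K+\|c\|)$. Let $\mathcal M$ be the set of $u\in\Z^J$ such that $\lambda_J^Tu>K$, or such that
\[
\lambda_J^Tu'=\lambda_J^Tu\quad\text{for some }u'\in\N^J\cap(u+C_J\Z^N+M_0\Z^J).
\]
Every $u\in\mathcal M$ has $\lambda_J^Tu\ge0$. The set $\mathcal M$ contains $0$ and is closed under adding elements of $\N^J$ and of $C_J\Z^N$.

We claim that $c_J\notin\mathcal M$. Since $\lambda_J^Tc_J\le K$, membership would give a vector $u'$ as above with $\|u'\|\le K$. By Lemma~\ref{lem:red}(3), $c_J-u'=C_Jv$ for some $v\in\Z^N$. Adding a large multiple of $r$ to $v$ would then give a solution of all rows, which is impossible.

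Let $s^i(v)$ be $s_J(v)$ with the entries of $\varphi_{i+1},\dots,\varphi_k$ set to zero. Put $h_i=\lambda_J^Ts^i(v)$, and let $I_i$ be the condition $s^i(v)\in\mathcal M$. Then (1) follows from the properties of $\mathcal M$. A variable absent from the prefix does not affect $s^i$. A variable absent from the suffix changes $s^i$ only by multiples of a column of $C_J$. So $h_i$ and $I_i$ depend only on the common variables.

Finally, $I_i$ is true if $h_i>K$ and false if $h_i<0$. Take two assignments that are congruent modulo $M_0$ and have $0\le h_i\le K$. Their values of $h_i$ are equal, since $K<M_0$, and their vectors $s^i$ are congruent. They therefore agree on $I_i$. Hence $I_i$ is expressed by a flat formula.
\end{proof}

Thus, for a conjunctive path formula, polynomial time suffices to find predicates whose Boolean combinations refute the path if it is infeasible. Deciding whether it is infeasible is coNP-complete.

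\section{Formulas with arbitrary Boolean structure}\label{sec:general}

Applying Theorem~\ref{thm:main} to every pair of disjuncts of two arbitrary formulas can produce exponentially many atoms. We show that each assignment needs to be tested on only polynomially many atoms. We use two known results.
\begin{enumerate}
\item[(F1)] If an integer system $Ux\le b$ has an integer solution, then it has one of the form $Db+d$. The rational entries of $D$ and $d$ have length polynomial in the size of $U$ alone \cite[Proposition~4.1]{HKMMZ24}.
\item[(F2)] Fix a polynomial $t$. Consider all affine forms on $\mathbb R^n$ with integer coefficients of absolute value at most $2^{t(n)}$. A \emph{face} is a maximal set of points at which all these forms have the same signs. There is a polynomial-time algorithm with an NP oracle that accesses a point $y$ only by testing signs of integer affine forms of polynomial length. It outputs a system of linear constraints whose solution set contains $y$ and lies in one face \cite{FK00}.
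\end{enumerate}

\begin{thm}\label{thm:tree}
Let $A$ and $B$ be arbitrary Boolean combinations of linear equations and inequalities, of total size $L$, with $A\wedge B$ inconsistent. Then $(A,B)$ has an interpolant that is a decision tree of depth $\poly(L)$. Its tests are linear inequalities and digit atoms of size $\poly(L)$. The label of a node can be computed from the path leading to it in polynomial time with an NP oracle.
\end{thm}
\begin{proof}
Write $A$ and $B$ as positive Boolean combinations of inequalities. Let $(x,w)$ satisfy $A$, and apply (F1) to the inequalities of $A$ that hold at this point. We obtain an affine map $y\mapsto(D'y+d')/\mu$, with integral $D'$, $d'$ and $\mu>0$, whose value at $w$ is an integer solution of these inequalities. Substituting the map for $x$ and clearing $\mu$ gives inequalities in $y$ that hold at $w$. All integers in the map and in these inequalities are bounded by a number $\Gamma=2^{\poly(L)}\ge 2$ that does not depend on $w$. Taking faces with respect to the coefficient bound $\Gamma$, we conclude:
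\begin{enumerate}
\item[$(*)$] Every $w\in Y_A$ has a \emph{period} $\mu\le\Gamma$: all integer points in the face of $w$ that are congruent to $w$ modulo $\mu$ belong to $Y_A$.
\end{enumerate}
The chosen inequalities and the map certify the period, and can be checked in polynomial time given $w$. We choose $\Gamma$ so that the same holds for $B$.

The tree is the tree of tests made by the following procedure on an unknown $y\in\Z^n$. First apply (F2), padding $y$ with zeros to dimension $L$. This gives a convex set $\Pi$ that contains $y$ and lies in one face. Put $Q_0=\Gamma^2$. For $i=0,\dots,\lfloor\log_2\Gamma\rfloor$, do the following.
\begin{enumerate}
\item[(a)] Read $y\bmod Q_i$ with digit atoms.
\item[(b)] Look for $w\in Y_A\cap\Pi$ with $w\equiv y\pmod{Q_i}$, and for a period $\mu_i\le\Gamma$ of $w$. If there is no such $w$, return $\bot$.
\item[(c)] Put $Q_{i+1}=\mu_iQ_i$.
\end{enumerate}
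If the loop is completed, return $\top$.

All $Q_i$ have polynomial length. If a point $w$ as in (b) exists, then one of polynomial length exists \cite[Ch.~17]{Sch86}, and the oracle finds it together with a certified period. So the procedure takes polynomial time. It remains to check the two conditions on an interpolant.
\begin{enumerate}
\item[(1)] If $y\in Y_A$, then $w=y$ qualifies in every round, and the result is $\top$.
\item[(2)] Let $y\in Y_B$, with period $\nu\le\Gamma$. Suppose that round $i$ finds $w$ and that $\gcd(\mu_i,\nu)$ divides $Q_i$. By the Chinese remainder theorem there is an integer $j$ with
\[
0\le j<\mu_i\nu\le Q_i,\qquad j\equiv0\pmod\nu,\qquad j\equiv Q_i\pmod{\mu_i}.
\]
The integer point $y+j(w-y)/Q_i$ lies on the segment from $y$ to $w$, and hence in $\Pi$. It is congruent to $y$ modulo $\nu$ and to $w$ modulo $\mu_i$. By $(*)$ it belongs to $Y_A\cap Y_B$, which is empty.

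So, in every completed round, $\gcd(\mu_i,\nu)$ divides $Q_{i+1}$ but not $Q_i$. Hence $\gcd(Q_{i+1},\nu)\ge2\gcd(Q_i,\nu)$. This can happen at most $\log_2\Gamma$ times, so the result is $\bot$.\qedhere
\end{enumerate}
\end{proof}

The theorem bounds the depth of the tree. Its size may still be exponential.

\section{Comparison with existing techniques}\label{sec:compare}

We now show that the two standard approaches cannot give the bounds of \S\ref{sec:main}. The first statement is a direct consequence of Pudl\'ak's lower bound.

\begin{prop}
There are conjunctive pairs of size $\poly(q)$ for which flat interpolants can be computed in polynomial time, while the annotation of every cutting-plane refutation by the rules of \S\ref{sec:cp} gives an interpolant with $2^{\Omega((q/\log q)^{1/3})}$ distinct ceilings.
\end{prop}
\begin{proof}
Let $k=\lfloor\frac18(q/\log q)^{2/3}\rfloor$. With vertices $i,j\le q$, $i<j$, and colours $a\le k-1$, take
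\begin{align*}
A:&\quad 0\le x\le1,\qquad \textstyle\sum_ix_i\ge k,\qquad x_i+x_j-1-y_{ij}\le0;\\
B:&\quad 0\le y\le 1,\qquad 0\le z\le1,\qquad \textstyle\sum_az_{ia}\ge1,\qquad z_{ia}+z_{ja}+y_{ij}\le2 .
\end{align*}
The graph with edges $\{ij:y_{ij}\ge1\}$ has a $k$-clique if $y\in Y_A$, and is $(k-1)$-colourable if $y\in Y_B$. The Lov\'asz theta function distinguishes these cases in polynomial time \cite{GrLS81}, so Theorem~\ref{thm:main}(b) applies.

In $A$, every $y_{ij}$ has only nonpositive coefficients. So each term $-p_t$ is built from the $y_{ij}$ and constants by addition, multiplication by positive rationals, and floors. An interpolant $(p_t\le0)$ with $u$ distinct ceilings is therefore computed by a monotone real circuit with $O((u+1)(u+q^2))$ binary gates. Every monotone real circuit that separates graphs with a $k$-clique from $(k-1)$-colourable graphs has $2^{\Omega((q/\log q)^{1/3})}$ gates \cite{Pud97}; see also \cite[Theorem~2]{GP24}.
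\end{proof}

\begin{prop}
For $q\ge2$, let $A$ consist of $y_{ij}\le x_i$ for $i\le k$ and $j\le q$, together with $x_1+\dots+x_k\le0$. Every quantifier-free formula with ceilings and modular equalities, but without if-then-else terms, that defines $Y_A$ has at least $q^k$ atoms.
\end{prop}
\begin{proof}
The set $Y_A$ is given by $\sum_i\max_jy_{ij}\le0$. Take a formula that defines it. By induction on terms, there is $D>0$ such that on $D\Z^n$ every term agrees with an affine function and every modular equality is constant. Each remaining atom thus has a linear part.

Fix a map $\pi:\{1,\dots,k\}\to\{1,\dots,q\}$, and let $g=\sum_iy_{i\pi(i)}$. Suppose that no linear part is a nonzero multiple of $g$. The conditions $w_{i\pi(i)}>w_{ij}$ for $j\ne\pi(i)$ define a nonempty open subset of the hyperplane $g(w)=0$. Choose in it a rational point at which no nonzero linear part vanishes. Take two nearby rational points on opposite sides of the hyperplane, and scale them by a large integer that puts both in $D\Z^n$. They agree on all atoms, but exactly one of them is in $Y_A$. This is a contradiction. The $q^k$ forms $g$ are pairwise non-proportional, so each needs its own atom.
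\end{proof}

The local coefficient matrix of this $A$ is totally unimodular. Corollary~\ref{cor:fpt}(3) therefore interpolates $A$ in polynomial time against every conjunction that contradicts it.

\section{Related Work}\label{sec:related}

The closest result is that of Griggio, Le and Sebastiani \cite{GLS12}, whose annotations, derived from \cite{Pud97}, we reuse in Corollary~\ref{cor:cp}. Other proof-based procedures for \LA{} appear in \cite{BKRW10,KLR10}, and Christ, Hoenicke and Nutz \cite{CHN13} handle mixed literals. R\"ummer \cite{Rue26} gives a recent survey. Gl\"aser and Pfetsch \cite{GP24} extract quasi-polynomial monotone real circuits from branch-and-bound trees for $0/1$ programs. In all these methods the arithmetic in the output is dictated by the proof. Kroening and Weissenbacher \cite{KW07} lift propositional interpolants to words of fixed width, whereas Corollary~\ref{cor:prop} concerns unbounded integers.

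Polynomial-time interpolation was known when both sides lie in a tractable fragment, such as linear equations \cite{JCG08} or difference and UTVPI constraints \cite{CGS10}. Parametric integer programming \cite{ES08} handles a fixed number $k$ of quantified variables in polynomial time, with a degree that depends on $k$. Corollary~\ref{cor:fpt} restricts only one side, and its degree does not depend on $k$.

Several ideas in our proofs have earlier sources. Bromberger \cite{Bro18} discards unbounded rows and factors out lattice directions to preserve satisfiability. Theorem~\ref{thm:box} additionally preserves each side for a given value of the common variables, and reads only their residues. Describing an integer program by a linear function with a periodic correction goes back to Gomory \cite{Gom65}. Enlarging a finite group until the relaxation becomes exact is the idea behind the duality theory of Bell and Shapiro \cite{BS77}. Lemma~\ref{lem:red}(3) is a quantitative form of the classical fact that congruences separate a lattice from any integer point outside it, which is used for separability in \cite{CCLP17}. The loop in Theorem~\ref{thm:tree} adapts the argument that short certificates for both answers give a shallow decision tree \cite{BI87}.

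\section{Conclusions}\label{sec:concl}

We have shown that every inconsistent pair of conjunctions of linear equations and inequalities over the integers has an interpolant over polynomially many atoms with non-nested ceilings. The atoms can be computed in polynomial time, and what remains is a propositional interpolation problem. This gives interpolants of optimal size up to a polynomial, and algorithms that need no arithmetic refutation.

On a short cutting-plane proof, the single inequality of \cite{GLS12} can be smaller than our interpolant by a polynomial factor. We have not implemented the construction. Its practical value will depend on finding moduli well below the worst-case bound \eqref{eq:M}.

\end{document}
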